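\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simple}{\textsc{Simple}\xspace}
\newcommand{\refine}{\textsc{Refine}\xspace}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Reconstruction of geometric random graphs\\ with an optimal number of distance queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many shortest-path distance queries are needed to find all edges of a geometric random graph with connection radius $r$ on a torus of area $n$. For $r\sim n^k$, Stegehuis and Weedage proved that the \simple algorithm uses $\tilde O(n^{2k+1})$ queries if $k\ge 3/20$ and $\tilde O(n^{3/2-4k/3})$ queries otherwise. We prove that \simple uses only $(1+o(1))|E|$ queries, where $E$ is the edge set, throughout the range $C\sqrt{\log n}\le r=o(\sqrt n)$. The number of seeds may grow arbitrarily slowly. We then show that the number of edges is not a barrier: an adaptive algorithm recovers the graph exactly, with high probability, from $O(n\log n)$ queries in the same range. Finally, we prove a matching lower bound for $r\sim n^k$. The query complexity is therefore $\Theta(n\log n)$ for every $0<k<1/2$.
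\end{abstract}

\section{Introduction}
Suppose that the links of a network are hidden, and that we may ask for the number of hops between any two nodes. How many such questions does it take to learn every link? This \emph{graph reconstruction problem} models the measurement of communication networks by probes that return only hop counts. Many of these networks are shaped by the locations of their nodes, and the geometric random graph (GRG) is the basic model with this feature.

Stegehuis and Weedage \cite{SW} analyzed the \simple algorithm of Mathieu and Zhou \cite{MZ} on a GRG with about $n$ nodes and connection radius $r$. For $r\sim n^k$, their main theorem gives $\tilde O(n^{2k+1})$ queries when $3/20\le k<1/2$, and $\tilde O(n^{3/2-4k/3})$ queries when $0<k<3/20$. Here $\tilde O$ hides powers of $\log n$. For $r$ of order $\sqrt{\log n}$ it gives $\tilde O(n^{3/2})$. Only the first of these bounds is close to the number of edges, which is of order $nr^2$, and none has exponent below $13/10$. Their simulations suggest that \simple stays close to the number of edges for small radii too, and that a few seeds suffice.

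We improve their theorem in two ways. First, we find the exact asymptotic cost of \simple. With a slowly growing number of seeds it makes $(1+o(1))\pi nr^2/2$ queries, asymptotically one per edge, for all $C\sqrt{\log n}\le r=o(\sqrt n)$. Second, we give an algorithm, \refine, that needs only $O(n\log n)$ queries, even when there are nearly $n^2$ edges. For $r\sim n^k$ we show that this is optimal up to a constant factor among all algorithms.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} contains the model and the three theorems. They are proved in Sections~\ref{sec:simple}, \ref{sec:refine} and~\ref{sec:lower}, which can be read independently.

\section{Related work}\label{sec:related}
\paragraph{Graph reconstruction algorithms.}
Kannan, Mathieu and Zhou \cite{KMZ} reconstruct connected graphs of bounded degree from $\tilde O(n^{3/2})$ distance queries. Buraczewski and Gawrychowski \cite{BG} recently lowered this to $n^{4/3}(\Delta\log n)^{O(\log\log n)}$ for maximum degree $\Delta$. For GRGs of polylogarithmic degree this is $n^{4/3+o(1)}$. Together with \cite{SW}, it is the best earlier bound for GRGs that we know of. \simple was introduced for random regular graphs, where it uses $\tilde O(n)$ queries \cite{MZ}. Binomial random graphs are treated in \cite{Bastide,KZ}.

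\paragraph{Graph distances in geometric graphs.}
The analysis in \cite{SW} uses the comparison of graph distance and Euclidean distance from \cite{DDHM}. Its error grows linearly with the distance, so seeds have to be close to the pairs that they distinguish. We control the \emph{direction} of shortest paths instead. Lemmas~\ref{lem:good} and~\ref{lem:straight} follow the method of Howard and Newman \cite{HN} for Euclidean first-passage percolation; see \cite{dLV,DGM} for first-passage methods on GRGs. We include proofs because we need constants that do not depend on the average degree.

\paragraph{Graph embedding.}
The papers \cite{DMM,DDHM} estimate the positions of the nodes when the whole graph is given. \refine also estimates positions, locally, but it must pay for each adjacency that it inspects. Its first estimate counts common neighbors, as in \cite{DDHM}, and adds lengths along paths, as in Isomap \cite{Isomap}. We also borrow the hierarchy of nets from nearest-neighbor search \cite{KL}, and the idea of querying only near the current decision boundary from active learning \cite{BBZ}. Lemma~\ref{lem:rigid} is an infinitesimal relative of the Beckman--Quarles theorem \cite{BQ}, proved with the Moser spindle. The table of distances in our lower bound resembles the dense distance graphs of \cite{FR}.

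\section{Model and main results}\label{sec:model}
We use the model of \cite{SW}. The node set $V$ of $\mathcal G(n,r)=(V,E)$ is a Poisson process of intensity $1$ on the torus $[0,\sqrt n]^2$. Two nodes are adjacent if their distance $|u-v|$ on the torus is at most $r$. An algorithm receives the nodes in random order, without their positions. A query $\{u,v\}$ returns the graph distance $d_G(u,v)$. Throughout,
\begin{equation}\label{eq:range}
C_1\sqrt{\log n}\le r\le \sqrt n/C_1
\end{equation}
for a sufficiently large absolute constant $C_1$.

\begin{definition}[distinguished pair \cite{MZ}]
A seed $\sigma\in V$ distinguishes the pair $\{u,v\}$ if $|d_G(u,\sigma)-d_G(v,\sigma)|\ge2$.
\end{definition}

\begin{algorithm}[ht]
\caption{\simple with $s$ seeds \cite{MZ}}
\begin{algorithmic}[1]
\State Draw $s$ seeds independently and uniformly from $V$, and query each with all nodes.
\State Let $\hat E$ be the set of pairs that no seed distinguishes.
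\State Query the pairs in $\hat E$ and return those at graph distance $1$.
\end{algorithmic}
\end{algorithm}

An edge is never distinguished. Hence \simple is always correct, and it makes between $|E|$ and $s|V|+|\hat E|$ queries. Our first result shows that it attains the lower end.

\begin{theorem}\label{thm:simple}
Assume \eqref{eq:range}, $r=o(\sqrt n)$ and $s\to\infty$. With high probability $|\hat E|=(1+o(1))|E|$. If also $s=o(r^2)$, for instance $s=\lceil\log\log n\rceil$, then with high probability \simple makes
\[
(1+o(1))|E|=(1+o(1))\frac{\pi}{2}nr^2
\]
queries.
\end{theorem}

To use fewer queries, an algorithm has to infer edges as well as non-edges.

\begin{theorem}\label{thm:refine}
Assume \eqref{eq:range}. Given $n$ and $r$, the algorithm \refine makes $O(n\log n)$ distance queries and returns exactly $E$ with probability $1-O(1/n)$. The implied constants are absolute.
\end{theorem}

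\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ such that, for $\log^3n\le r\le\sqrt n/C_1$, every adaptive randomized algorithm that makes at most
\[
\frac{c_1\,n\log r}{\log(\log n/\log r)}
\]
distance queries returns $E$ with probability $o(1)$.
\end{theorem}

\begin{corollary}
For $r\sim n^k$ with fixed $0<k<1/2$, the number of distance queries needed to reconstruct $\mathcal G(n,r)$ with high probability is $\Theta(n\log n)$.
\end{corollary}

We outline the proofs.
\begin{enumerate}
\item A shortest path to a distant seed soon points towards that seed. So near a typical point the level sets of $d_G(\cdot,\sigma)$ are almost parallel strips of width $r$. Strips in many directions distinguish almost all non-edges.
\item \refine covers the graph by patches of bounded hop diameter and finds rough coordinates in each patch. It repeatedly halves their error, using fresh samples of nodes of doubling density. In the end only $O(\log n)$ pairs per node are in doubt.
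\item After coarse positions are revealed, $\Omega(n\log r)$ bits of the graph are still unknown. A table of $o(n)$ further bits fixes all graph distances up to $O(\log n/\log r)$, so each answer reveals little.
\end{enumerate}

\paragraph{Conventions.}
In the proofs we divide all lengths by $r$. The connection radius is then $1$, the torus has side $L=\sqrt n/r$, and the intensity is $\lambda=r^2$. We write $B(z,t)$ for the closed disc. If $t<L/4$, we identify it with a disc in the plane.

Cutting a segment into $j$ equal parts shows the following for nodes $u,v$.
\begin{equation}\label{eq:path}
\parbox{0.85\textwidth}{If every point of the segment $uv$ is within $\zeta$ of a node, and $|u-v|/j+2\zeta\le1$, then $d_G(u,v)\le j$.}
\end{equation}
Let $\B$ be the event that $|V|\le2n$, every disc of radius $1/8$ contains a node, and every unit disc contains at most $20\lambda$ nodes. Chernoff bounds on a fine grid give $\P(\B)=1-O(1/n)$. On $\B$,
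\begin{equation}\label{eq:bilip}
|u-v|\le d_G(u,v)\le\tfrac43|u-v|+1\qquad\text{for all }u,v\in V.
\end{equation}

\section{Proof of Theorem \ref{thm:simple}}\label{sec:simple}
In this section $c$ and $C$ are positive absolute constants that may change from line to line.

We first extend the graph distance to all points. A step from $p$ to $p'$ costs $1$ if $\{p,p'\}$ is an edge, and $2+2|p-p'|$ otherwise. Let $T(x,y)$ be the least cost of a sequence of steps from $x$ to $y$. Then $T$ is a metric and $|x-y|\le T(x,y)\le2+2|x-y|$. Deleting an interior point that is not a node lowers the cost. So the minimum is attained, and on $\B$ we have $T=d_G$ on $V$ by \eqref{eq:bilip}.

\begin{lemma}\label{lem:good}
There are $\nu=\nu(\lambda)\in[1,2]$ and an absolute constant $C_0$ with the following property. Call a point $z$ \emph{$\ell$-good} if, for all $t\in[\ell,L/1000]$,
\[
\bigl|T(x,y)-\nu|x-y|\bigr|\le C_0t^{2/3}\qquad\text{for all }x,y\in B(z,5t).
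\]
For $\ell\ge1$, each fixed $z$ is $\ell$-good with probability at least $1-Ce^{-c\ell^{1/3}}$.
\end{lemma}

\begin{proof}
We start with a Poisson process of intensity $\lambda$ in the plane. By isotropy, $\E T(x,y)=g(|x-y|)$ for a function $g$. It is subadditive and locally bounded, so $\nu=\lim_{t\to\infty} g(t)/t=\inf_{t>0} g(t)/t$ exists and lies in $[1,2]$.

We use Talagrand's convex distance inequality \cite{Talagrand} in the following form. Let $X,Y$ be events in a product space. Suppose that each $\omega\in X$ has a set of at most $m$ coordinates, in at least $j$ of which it differs from any given $\omega'\in Y$. Then $\P(X)\P(Y)\le e^{-j^2/(4m)}$.

Let $|x-y|\le20\ell$. An optimal sequence lies in $B(x,42\ell)$ and has at most $43\ell$ points. As coordinates we take the restrictions of the process to the unit grid squares that meet this disc. Two points of one square have $T$-distance less than $5$, so a square contains at most five points of the sequence. Changing the process in that square therefore raises the cost of at most ten steps, each by at most $3$. Using the squares that the sequence visits, we obtain
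\[
\P(T(x,y)\le a)\,\P(T(x,y)\ge a+t)\le e^{-ct^2/\ell}\qquad\text{for all $a$ and all }t>0.
\]
This gives concentration around a median, and hence $\P(|T(x,y)-\E T(x,y)|\ge t)\le Ce^{-ct^2/\ell}$. Moving an endpoint by at most $1$ changes $T$ by at most $4$. By a union bound over a $1$-net, with probability at least $1-Ce^{-c\ell^{1/3}}$,
\begin{equation}\label{eq:conc}
|T(x,y)-g(|x-y|)|\le C\ell^{2/3}\qquad\text{for all }x,y\in B(z,10\ell).
\end{equation}

Take $z'$ with $|z-z'|=2\ell$, and view an optimal sequence from $z$ to $z'$ as a polygonal curve. Let $x$ be its first point at distance $\ell$ from $z$, and $y$ its last point at distance $\ell$ from $z'$. Then $x$ does not come after $y$. Subdividing a step costs at most $5$, so $T(z,z')\ge T(z,x)+T(y,z')-10$. For large $\ell$ the event \eqref{eq:conc} has positive probability, and we conclude that $g(2\ell)\ge2g(\ell)-C\ell^{2/3}$. After enlarging $C$ this holds for all $\ell\ge1$. Iterating along $\ell,2\ell,4\ell,\dots$ yields
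\[
\nu\ell\le g(\ell)\le\nu\ell+C\ell^{2/3}.
\]
So we may replace $g(|x-y|)$ by $\nu|x-y|$ in \eqref{eq:conc}. The resulting event depends only on the process in $B(z,52\ell)$. For $\ell\le L/1000$ it thus has the same probability on the torus. A union bound over the scales $2^j\ell\le L/1000$ completes the proof.
\end{proof}

Below, $\ell_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:straight}
Assume $\B$, and let $z$ be $\ell$-good with $\ell\ge\ell_0$. Let $w_0,\dots,w_m$ be a shortest path with $w_0\in B(z,\ell)$ and $m\le L/1000$. For every integer $t\in[\ell,m]$ we have $|w_t-w_0|=t/\nu+O(t^{2/3})$, and the angle between $w_t-w_0$ and $w_m-w_0$ is $O(t^{-1/6})$.
\end{lemma}

\begin{proof}
Let $t'=\min(2t,m)$. The nodes $w_0,w_t,w_{t'}$ lie in $B(z,3t)$. Hence the lengths $a=|w_t-w_0|$, $b=|w_{t'}-w_0|$ and $d=|w_{t'}-w_t|$ equal $t/\nu$, $t'/\nu$ and $(t'-t)/\nu$, up to $O(t^{2/3})$. The angle $\alpha$ at $w_0$ satisfies
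\[
2ab(1-\cos\alpha)=d^2-(b-a)^2=O(t^{5/3}),
\]
so $\alpha=O(t^{-1/6})$. Now sum this bound over $t,2t,4t,\dots$.
\end{proof}

We call the seeds \emph{$a$-dense} if every point of the torus is within distance $a$ of a seed. For fixed $\zeta>0$ they are $\zeta L$-dense with high probability. Indeed, cut the torus into a fixed number of squares of diameter at most $\zeta L$. With high probability each square holds a constant fraction of the nodes, and $s\to\infty$.

\begin{lemma}\label{lem:far}
Assume $\B$ and that the seeds are $10^{-6}L$-dense. Let $z$ be $\ell$-good with $\ell\ge\ell_0$. Then every pair of nodes $u\in B(z,\ell)$ and $v$ with $|u-v|\ge\ell$ is distinguished.
\end{lemma}

\begin{proof}
Write $v-u=D\theta$ with $D=|u-v|$. If $D\ge10^{-5}L$, there is a seed within $D/10$ of $u$, and it distinguishes the pair by \eqref{eq:bilip}.

Otherwise take a seed $\sigma$ within $10^{-6}L$ of $u+10^{-4}L\theta$, and a shortest path $u=w_0,\dots,w_m=\sigma$. The angle between $\sigma-u$ and $\theta$ is at most $0.011$. Put $t=\lceil\nu D\rceil$, so that $\ell\le t\le m\le L/1000$. Lemma~\ref{lem:straight} gives $|w_t-v|\le0.03D$. Therefore
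\[
d_G(v,\sigma)\le(0.04D+1)+(m-t)\le m-2.\qedhere
\]
\end{proof}

For pairs at bounded distance we need the local shape of the distance to a seed.

\begin{lemma}\label{lem:wave}
Fix $\rho\ge1$ and $\gamma\in(0,1)$. Let $\ell$ be a fixed integer that is large in terms of $\rho$ and $\gamma$, let $\zeta=\gamma/(20\ell)$, and let $n$ be large. Assume that $\B$ holds, the seeds are $\zeta L$-dense, $z$ is $\ell$-good, and every point of $B(z,4\ell)$ is within $\zeta$ of a node. Take $z$ as the origin. Then for every unit vector $\theta$ there are a seed $\sigma$ and a real number $\varphi_\theta$ such that
\[
\varphi_\theta-\theta\cdot x-\gamma\le d_G(x,\sigma)\le\lceil\varphi_\theta-\theta\cdot x+\gamma\rceil
\qquad\text{for all }x\in X:=V\cap B(z,\rho).
\]
\end{lemma}

\begin{proof}
Take a seed $\sigma$ within $\zeta L$ of $10^{-4}L\theta$, and let $m=\min_{x\in X}d_G(x,\sigma)-\ell$. This is positive because $L\to\infty$. Let $W$ be the set of nodes at graph distance $m$ from $\sigma$ that lie on a shortest path from some node of $X$ to $\sigma$. Then
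\begin{equation}\label{eq:front}
d_G(x,\sigma)=m+\min_{w\in W}d_G(x,w)\qquad\text{for }x\in X.
\end{equation}
By \eqref{eq:bilip}, each $w\in W$ is reached on its path after between $\ell$ and $2\ell$ steps. By Lemma~\ref{lem:straight}, $\ell/4\le|w|\le3\ell$, and the angle between $w$ and $\theta$ is $O(\ell^{-1/6}+\rho/\ell)$. As $\ell$ is large, it follows that
\[
\bigl||w-x|-(|w|-\theta\cdot x)\bigr|\le\gamma/2\qquad\text{for all }x\in X,\ w\in W.
\]
The integer $j=\lceil|w-x|+\gamma/2\rceil$ is at most $5\ell$, so \eqref{eq:path} gives $|w-x|\le d_G(x,w)\le j$. Insert these bounds in \eqref{eq:front} and put $\varphi_\theta=m+\min_{w\in W}|w|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
The number of edges has mean $\pi n\lambda/2$ and variance $O(n\lambda^2)$, so it is concentrated. Fix $\eps\in(0,1)$. We show that, on an event of probability $1-o(1)$, the expectation of $|\hat E\setminus E|$ is at most $C\eps n\lambda$. The theorem then follows from Markov's inequality. The event is that $\B$ holds and the seeds are as dense as Lemmas~\ref{lem:far} and~\ref{lem:wave} require. Note that $L^2\lambda^2=n\lambda$.

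\emph{Long pairs.} Cover the torus by $O(L^2)$ unit discs. By Lemma~\ref{lem:far}, a pair in $\hat E$ of length in $[\ell,2\ell)$, with $\ell\ge\ell_0$, has an endpoint in a disc whose center is not $\ell$-good. Each disc accounts for $O(\lambda^2\ell^2)$ pairs. By Lemma~\ref{lem:good}, the expected number of these pairs is at most $Cn\lambda\ell^2e^{-c\ell^{1/3}}$. Summing over dyadic $\ell$, we find a constant $D=D(\eps)\ge2$ such that pairs longer than $D$ contribute at most $\eps n\lambda$.

\emph{Short pairs.} The expected number of all pairs with length in $(1,1+\eps)$ is $O(\eps n\lambda)$.

\emph{Pairs with length in $[1+\eps,D]$.} Split the unit circle into $a$ arcs, so short that $\theta\cdot\theta'\ge(1+\eps/2)/(1+\eps)$ for $\theta,\theta'$ in the same arc. Put $\gamma=\eps/8$, and choose $m=\lceil aD^2/(\gamma\eps)\rceil$ distinct directions in each arc. Cut the torus into square blocks with side in $[R,2R]$, where $R$ is a large constant fixed below. Cut each block into a fixed number of equal squares of diameter less than $\gamma/2$.

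Take $\ell$ and $\zeta$ as in Lemma~\ref{lem:wave} with $\rho=2R+D$. Call a block \emph{typical} if its center satisfies the two conditions on $z$ in that lemma, and each of its small squares holds at most twice the expected number of nodes. Since $\lambda\to\infty$, we can take $\ell$ and then $n$ so large that a block is atypical with probability at most $\eps/D^2$. Each node has $O(\lambda D^2)$ nodes within distance $D$. So pairs with an endpoint in an atypical block contribute $O(\eps n\lambda)$.

Consider a typical block $Q$, and the numbers $\varphi_\theta$ for the chosen directions. Say that $\theta$ \emph{covers} $x\in Q$ if the fractional part of $\varphi_\theta-\theta\cdot x$ lies in $[3\gamma/2,5\gamma/2]$. One direction covers a periodic family of strips of density $\gamma$. Two non-parallel directions both cover a doubly periodic set of density $\gamma^2$. Changing the $\varphi_\theta$ only translates these sets. Thus, as $R\to\infty$, the number of directions of one arc that cover a uniform point of $Q$ has mean tending to $m\gamma$ and variance tending to $m\gamma(1-\gamma)$, uniformly in the $\varphi_\theta$. By Chebyshev's inequality we can fix $R$ so that the points that some arc fails to cover have area at most
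\[
\frac{a}{m\gamma}\,|Q|\le\frac{\eps}{D^2}\,|Q|.
\]
Call a node \emph{exceptional} if its small square consists entirely of such points. The block has at most $2\lambda\eps|Q|/D^2$ exceptional nodes. So pairs with an exceptional endpoint contribute $O(\eps n\lambda)$ in total.

Finally, let $u\in Q$ be a node that is not exceptional, and let $1+\eps\le|u-v|\le D$. Some $\theta$ in the arc containing the direction of $v-u$ covers a point of the small square of $u$. So there is an integer $j$ with
\[
j+\gamma<\varphi_\theta-\theta\cdot u<j+3\gamma,\qquad\text{while}\qquad\theta\cdot(v-u)\ge1+4\gamma.
\]
Lemma~\ref{lem:wave} gives $d_G(u,\sigma)\ge j+1$ and $d_G(v,\sigma)\le j-1$. Hence $\{u,v\}\notin\hat E$.
\end{proof}

\section{Proof of Theorem \ref{thm:refine}}\label{sec:refine}
We choose a small constant $\eta>0$, then a large constant $K$, and then $C_1$. Implied constants in numbers of queries and in failure probabilities may depend on $\eta$ and $K$. All other implied constants in this section do not.

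Put $\delta_j=2^{-j}\eta^2$, and let $J$ be the largest integer with $84K\log n/\delta_J\le\lambda$. By \eqref{eq:range} we have $J\ge0$, and
\begin{equation}\label{eq:deltaJ}
1/n\le84K\log n/\lambda\le\delta_J<168K\log n/\lambda.
\end{equation}
The algorithm assigns the nodes independently at random to \emph{layers}. There is a layer $V_0$ of intensity $K\log n$. For each $0\le j<J$ there are $84$ layers of intensity $K\log n/\delta_j$. These intensities sum to at most $\lambda$, and the remaining nodes are in no layer. The layers are independent Poisson processes. Choices between nodes are made by independent random marks attached to the nodes, so a choice within some layers reveals nothing about the others.

\begin{algorithm}[ht]
\caption{\refine}\label{alg:refine}
\begin{algorithmic}[1]
\State Draw the layers, and find centers and their patches (Lemma~\ref{lem:patch}).
\For{each center}
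\State Compute coordinates with error $\delta_0$ (Lemma~\ref{lem:coarse}).
\For{$j=0,\dots,J-1$}
\State Reduce the error from $\delta_j$ to $\delta_{j+1}$ (Lemmas~\ref{lem:extend}, \ref{lem:smooth} and~\ref{lem:correct}).
\EndFor
\State Locate all nodes near the center with error $\delta_J$.
\State Query their pairs whose estimated length is within $2\delta_J$ of $1$.
\State Decide their other pairs from the estimated length.
\EndFor
\State \Return all edges found.
\end{algorithmic}
\end{algorithm}

\subsection{Patches and rough coordinates}
Let $\eps$ be a small absolute multiple of $\delta_0$. Let $\B_0$ be the event that $|V_0|\le 2n$, every disc of radius $\eps$ meets $V_0$, and the number of nodes of $V_0$ in every intersection of two unit discs is within $\eps K\log n$ of its mean. To bound its probability, move the centers to a fine grid, increase or decrease the radii slightly, and apply Chernoff bounds. For large $K$ this gives $\P(\B_0)=1-O(1/n)$.

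For $c\in V_0$, the \emph{patch} of $c$ is $U(c)=\{v\in V:d_G(c,v)\le200\}$.

\begin{lemma}\label{lem:patch}
On $\B\cap\B_0$, we can find a set of $O(L^2)$ centers in $V_0$, and their patches, with $O(n\log n)$ queries. Every node is within graph distance $2$ of a center and lies in $O(1)$ of these patches.
\end{lemma}

\begin{proof}
For $i=\lceil\log_2|V|\rceil,\dots,0$ we construct a maximal set $N_i\subseteq V_0$ with pairwise graph distances greater than $2^i$. For each $c\in N_i$ we also find the set $U_i(c)=\{v:d_G(c,v)\le200\cdot2^i\}$ and the distances from $c$ to its members. At the top level this takes one node and $|V|$ queries.

Given level $i+1$, start with $N_i=\emptyset$. While some $c\in V_0$ has graph distance greater than $2^i$ from $N_i$, add it to $N_i$. Choose $c^+\in N_{i+1}$ with $d_G(c,c^+)\le2^{i+1}$, and query $c$ with all of $U_{i+1}(c^+)$. This set contains $U_i(c)$. The distances already known suffice to find $c$ and $c^+$.

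By \eqref{eq:bilip}, the nodes of $N_i$ are at least $\frac34 2^i$ apart. A node $v$ is queried with $c\in N_i$ only if $|v-c|\le402\cdot2^i$, which holds for $O(1)$ nodes $c$. So each level costs $O(n)$ queries. Take $N_0$ as the set of centers. Every node is within one hop of $V_0$, and hence within two hops of $N_0$.
\end{proof}

Until the proof of the theorem we condition on $V_0$, assume $\B_0$, and fix any $c\in V_0$. Our procedures locate a node only from its adjacencies to nodes of the layers. So they make sense for every point $z$ of the torus, if we call $z$ adjacent to $a$ when $|z-a|\le1$.

\begin{lemma}\label{lem:coarse}
There are Cartesian coordinates on $B(c,50)$, with $c$ at the origin and a known node $c'\in V_0$ at $(t,0)$ for some $t\in[1/4,1]$, and a map $f_0$ with $|f_0(z)-z|\le\delta_0$. Its domain contains $B(c,29)$ and lies in $B(c,31)$. These objects depend only on $V_0$. Every node in the domain is in $U(c)$. Given $U(c)$, we can find all these nodes and their images with $O(|U(c)|\log n)$ queries.
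\end{lemma}

\begin{proof}
Two unit discs at distance $d\le1$ intersect in an area whose derivative in $d$ is $-\sqrt{4-d^2}<-1$. So the number of common neighbors in $V_0$ gives the distance between two adjacent points up to $\eps$. For $a\in V_0$, let $\hat d(z,a)$ be the least total estimated length of a path from $z$ to $a$ with at most $100$ steps and interior in $V_0$. Always $\hat d(z,a)\ge|z-a|-100\eps$. If $|z-a|\le40$, following the segment gives $\hat d(z,a)\le|z-a|+300\eps$.

Choose $c',c''\in V_0$ such that the three estimated distances between $c,c',c''$ are within $0.01$ of $1/2$. Fix the coordinates by putting $c'$ on the positive horizontal axis and $c''$ above that axis. A point $z$ is the solution of the two linear equations
\[
2z\cdot a=|z|^2+|a|^2-|z-a|^2,\qquad a\in\{c',c''\}.
\]
The triangle $cc'c''$ is nearly equilateral. So for bounded $z$ the solution is a Lipschitz function of the six distances between $z,c,c',c''$. If $\hat d(z,c)\le30$, define $f_0(z)$ by substituting the estimates. Its error is $O(\eps)$, which is at most $\delta_0$.

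All paths and common neighbors used here lie within $102$ hops of $c$. It therefore suffices to query each node of $U(c)$ with the $O(K\log n)$ nodes of $V_0\cap U(c)$.
\end{proof}

We use these coordinates from now on, and write $B_R=B(0,R)$. For $R\le25$ let $D_R=\{z:|f_0(z)|\le R\}$. Then $B_{R-\delta_0}\subseteq D_R\subseteq B_{R+\delta_0}$, and the algorithm knows which nodes lie in $D_R$.

\begin{definition}[chart]
An $(R,\beta)$-chart is a measurable map $f:D_R\to\R^2$, determined by the layers used so far, with $|f(z)-z|\le\beta$ for all $z\in D_R$. It comes with a procedure that evaluates $f$ at any node of $D_R$ with $O(\log n)$ queries.
\end{definition}

The restriction of $f_0$ to $D_4$ is a $(4,\delta_0)$-chart. The error $f(z)-z$ of a chart is a function on a region of the plane, and it is independent of all unused layers. This will let us replace sums over a new layer by integrals.

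\subsection{Halving the error}
Fix $j<J$, and write $\delta=\delta_j$ and $\mu=K\log n/\delta$. We turn a $(4,\delta)$-chart into a $(4,\delta/2)$-chart by $76$ extensions, $7$ smoothings and one correction. Each operation takes an unused layer $A$ of intensity $\mu$, evaluates the current chart at the nodes of $A$ in its domain, and stores the results. The probabilities below are conditional on the earlier layers.

For large $K$, with probability $1-O(n^{-3})$ the layer $A$ has the following properties for all $p\in B_{30}$.
\begin{itemize}
\item[(R1)] For every interval $I\subseteq[1/2,3/2]$ of length $\eta\delta$ and every arc $\Theta$ of unit vectors of length $\eta$, the set $\{p+\rho\theta:\rho\in I,\theta\in\Theta\}$ meets $A$.
\item[(R2)] For $\eta\delta\le t\le1/2$, there are $O(\mu t)$ nodes $a\in A$ with $\bigl||a-p|-1\bigr|\le t$.
\end{itemize}
To see this, round the parameters to a grid of mesh $\eta\delta/100$. Each set in (R1) contains one of $n^{O(1)}$ fixed sets of area $\Omega(\eta^2\delta)$. Each annulus in (R2) lies in one of $n^{O(1)}$ fixed annuli of area $\Theta(t)$. All expected counts are $\Omega(\eta^2K\log n)$, so Chernoff bounds apply.

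\begin{lemma}[extension]\label{lem:extend}
Let $f$ be an $(R,\beta)$-chart with $4\le R\le24$ and $\delta\le\beta\le10^{-4}$. If $A$ satisfies (R1), we obtain an $(R+1/4,100\beta)$-chart.
\end{lemma}

\begin{proof}
Let $z\in D_{R+1/4}$. Let $\theta_1,\theta_2$ be the orthogonal unit vectors at angle $\pi/4$ from $-f_0(z)$, or the coordinate vectors if $f_0(z)=0$. Then
\[
|f_0(z)+\theta_i|^2=|f_0(z)|^2-\sqrt2\,|f_0(z)|+1\le(R-0.3)^2.
\]
We maintain a point $p$ and a number $t$ with $|z-p|\le t$, starting from $p=f_0(z)$ and $t=1/100$. While $t\ge100\beta$ we halve $t$ as follows.

For $i\in\{1,2\}$ and each integer $|m|\le30$, choose $a_{i,m}\in A\cap D_R$ such that $f(a_{i,m})-p$ has length within $2\beta$ of $1+mt/20$ and direction within $1/100$ of $\theta_i$. Such a node exists by (R1): the node that (R1) provides is within $0.1$ of $f_0(z)+\theta_i$, and so lies in $D_R$. With $\xi_i=(z-p)\cdot\theta_i$, Taylor expansion of the norm gives
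\[
\bigl||a_{i,m}-z|-(1+mt/20-\xi_i)\bigr|\le3\beta+t/100+t^2\le t/20.
\]
Query $z$ with these nodes. It is adjacent to $a_{i,-30}$ and not to $a_{i,30}$. So for some $m_i$ it is adjacent to $a_{i,m_i}$ and not to $a_{i,m_i+1}$. This forces $|\xi_i-m_it/20|\le t/10$. The point $p+(m_1\theta_1+m_2\theta_2)t/20$ is thus within $t/2$ of $z$, and becomes the new $p$.

There are $O(\log n)$ rounds of at most $122$ queries. The new chart maps $z$ to the final $p$.
\end{proof}

After $76$ extensions we have a $(23,100^{76}\delta)$-chart. The next operation replaces the error at $z$ by an average of the errors near the unit circle around $z$. Put $\Lambda=3^7\cdot100^{76}$ and $w=\delta/\eta$, so that $w\le\eta$. Fix a smooth non-increasing function $\phi$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Define
\[
\psi(x)=\phi\Bigl(\frac{|x|-1}{w}\Bigr),\qquad\kappa=\int_{\R^2}\psi,\qquad\Gamma(x)=-\frac1\kappa\,x\,\nabla\psi(x)^{\mathsf T}.
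\]
The matrix-valued function $\Gamma$ is even and vanishes unless $||x|-1|\le w$. It is $O(1/w)$ in norm and has Lipschitz constant $O(1/w^2)$. Integration by parts gives $\int\Gamma=\mathrm{Id}$. Each $\Gamma(x)$ is a non-negative multiple of $xx^{\mathsf T}$, so $\int\|\Gamma\|=\int\operatorname{tr}\Gamma=2$.

\begin{lemma}[smoothing]\label{lem:smooth}
Let $f$ be an $(R,\Lambda\delta)$-chart with $6\le R\le24$. Put $e(z)=f(z)-z$ on $D_R$ and $e=0$ elsewhere. With probability $1-O(n^{-3})$ we obtain a chart $f'$ on $D_{R-2}$ with
\[
f'(z)-z=(\Gamma*e)(z)+O(\eta\delta)\qquad\text{for all }z\in D_{R-2}.
\]
\end{lemma}

\begin{proof}
Given $z$, use the procedure of Lemma~\ref{lem:extend} to find $p$ with $|p-z|\le100\Lambda\delta$. Set
\[
f'(z)=p+\frac1{\kappa\mu}\sum_{a\in A\cap D_R}\Bigl(\one\{|a-z|\le1\}-\psi(f(a)-p)\Bigr)(f(a)-p).
\]
Write $x=a-z$ and $f(a)-p=x+\Delta$, where $\Delta=e(a)-(p-z)$. For small $\eta$ we have $|\Delta|\le101\Lambda\delta\le w$. So a summand vanishes unless $||f(a)-p|-1|\le w$, and in that case $||x|-1|\le2w$. The algorithm can test the first condition without queries. By (R2), evaluating $f'$ takes $O(\mu w)=O(\log n)$ queries.

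For $||x|-1|\le2w$ we expand $\psi$ around $x$. Its second derivatives are $O(w^{-2})$ and $|\Delta|/w=O(\eta)$, so the summand equals
\[
\bigl(\one\{|x|\le1\}-\psi(x)\bigr)x+\kappa\Gamma(x)\Delta+O(\delta+\eta^2).
\]
By (R2), and since $\delta\le\eta^2$, the error terms add $O(w\eta^2)=O(\eta\delta)$ to $f'(z)$. The annulus of these $a$ lies in $D_R$. Therefore
\begin{equation}\label{eq:expand}
f'(z)-z=\Sigma_1+\Sigma_2+(\delta\,\mathrm{Id}-\Sigma_3)\frac{p-z}{\delta}+O(\eta\delta),
\end{equation}
where, with sums over $a\in A$ and $x=a-z$,
\[
\Sigma_1=\frac1{\kappa\mu}\sum\bigl(\one\{|x|\le1\}-\psi(x)\bigr)x,\qquad
\Sigma_2=\frac1\mu\sum\Gamma(x)e(a),\qquad
\Sigma_3=\frac\delta\mu\sum\Gamma(x).
\]
These sums do not involve $p$, and $e$ is independent of $A$. For fixed $z$ their means are $0$, $(\Gamma*e)(z)$ and $\delta\,\mathrm{Id}$. In each of them the terms are $O(1/\mu)$ and are supported on an area $O(w)$, so each coordinate has variance $O(w/\mu)$. By Bernstein's inequality for Poisson sums, a coordinate deviates from its mean by more than $\eta\delta$ with probability at most
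\[
2\exp\bigl(-\Omega(\eta^2\delta^2\mu/w)\bigr)=2\exp\bigl(-\Omega(\eta^3K\log n)\bigr).
\]
For large $K$ we may take a union bound over an $\eta\delta$-net of $D_{R-2}$.

Now move $z$ by at most $\eta\delta$. By (R2) the indicator changes for $O(\mu\eta\delta)$ nodes, which changes $\Sigma_1$ by $O(\eta\delta)$. The remaining parts of the three sums have $O(\mu w)$ relevant terms, each with Lipschitz constant $O(1/(\mu w))$. So they also change by $O(\eta\delta)$, and the same holds for $\Gamma*e$. Thus all three sums are within $O(\eta\delta)$ of their means, for all $z$ at once. The claim follows from \eqref{eq:expand}.
\end{proof}

\begin{corollary}\label{cor:lip}
With probability $1-O(n^{-3})$, seven smoothings turn a $(23,100^{76}\delta)$-chart into a $(9,\Lambda\delta)$-chart $f$ with
\[
f(z)=z+\delta g(z)+O(\eta\delta)\qquad\text{for all }z\in D_9.
\]
Here $g:\R^2\to\R^2$ is bounded by $C_*$ and is $C_*$-Lipschitz, for a constant $C_*$ that does not depend on $\eta$ or $K$.
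\end{corollary}

\begin{proof}
Since $\int\|\Gamma\|=2$ and $\eta$ is small, each smoothing at most triples the error bound. So Lemma~\ref{lem:smooth} applies seven times. By induction the formula holds with $g=\delta^{-1}\Gamma^{*7}*e$, where $e$ is the initial error, extended by zero.

The kernel $\Gamma$ is a mixture, of bounded total mass, of the measures $\theta\theta^{\mathsf T}d\theta$ on circles $\{\rho\theta:|\theta|=1\}$ with $\rho\in[1/2,3/2]$. The entries of their Fourier transforms are bounded linear combinations of the Bessel functions $J_0(\rho|\xi|)$ and $J_2(\rho|\xi|)$. These are $O((1+|\xi|)^{-1/2})$. Hence $\|\hat\Gamma(\xi)\|=O((1+|\xi|)^{-1/2})$, uniformly in $w$. Also $|\hat e|\le\int|e|=O(\delta)$. It follows that $|\hat g(\xi)|=O((1+|\xi|)^{-7/2})$, and so $\int(1+|\xi|)|\hat g(\xi)|\,d\xi=O(1)$. Fourier inversion now bounds $g$ and its derivative.
\end{proof}

Up to a small remainder, the error now belongs to a compact family, and we can search that family. The next lemma shows that unit distances identify the right member.

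\begin{lemma}\label{lem:rigid}
There is $\gamma>0$, depending only on $C_*$, with the following property. Let $q=(q_1,q_2):B_8\to\R^2$ be $2C_*$-Lipschitz. Suppose that $|q(0)|\le\gamma$, that $|q_2(t,0)|\le\gamma$ for some $t\in[1/4,1]$, and that
\[
|(q(y)-q(x))\cdot(y-x)|\le\gamma\qquad\text{for all }x,y\in B_8\text{ with }|x-y|=1.
\]
Then $|q|\le1/4$ on $B_5$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, it suffices to prove that the assumptions with $\gamma=0$ imply $q=0$ on $B_5$. Call a pair $x\ne y$ a \emph{bar} if $q(y)-q(x)=\omega\,(y-x)^\perp$ for a real number $\omega$, its \emph{rate}. Here $\perp$ denotes rotation by $\pi/2$. Every pair at distance $1$ is a bar. If the sides of a non-degenerate triangle are bars, then summing around the triangle shows that their rates are equal.

Fix $x\in B_6$, and let $\omega(x,\vartheta)$ be the rate of the unit bar that leaves $x$ at angle $\vartheta$. Complete this bar to a rhombus made of two unit equilateral triangles, with an acute corner at $x$. Its five unit bars have the same rate. So the long diagonal $xy$, of length $\sqrt3$, is also a bar of that rate. Rotate the rhombus about $x$ through $\alpha=\arccos(5/6)$. The image $y'$ of $y$ satisfies $|y-y'|=1$. The triangle $xyy'$ now gives $\omega(x,\vartheta+\alpha)=\omega(x,\vartheta)$. The ratio $\alpha/\pi$ is irrational, because $2\cos\alpha=5/3$ is not an algebraic integer. By continuity, $\omega(x,\vartheta)$ does not depend on $\vartheta$.

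Any two points of $B_6$ are joined by a chain of unit steps in $B_6$. Hence all unit bars in $B_6$ have one rate $\omega$, and $q(x)=q(0)+\omega x^\perp$ there. Finally $q(0)=0$, and $q_2(t,0)=0$ gives $\omega=0$.
\end{proof}

\begin{lemma}[correction]\label{lem:correct}
Let $f$ be as in Corollary~\ref{cor:lip}. If $A$ satisfies (R1) and (R2), we obtain a $(4,\delta/2)$-chart. Finding it costs $O(\log n)$ queries for each node of $(A\cap D_9)\cup\{c,c'\}$.
\end{lemma}

\begin{proof}
Evaluate $f$ at these nodes. Query the pairs in $A\cap D_9$ whose estimated length is within $2\Lambda\delta$ of $1$. By (R2) this costs $O(\log n)$ queries per node. The estimates decide all other pairs, so we now know the graph induced on $A\cap D_9$.

Consider the maps $B_{10}\to\R^2$ that are bounded by $C_*$ and $C_*$-Lipschitz. Fix a finite $\eta$-net $\mathcal H$ of this family in the supremum norm. For $h\in\mathcal H$ put $f_h(z)=f(z)-\delta h(f(z))$. Then
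\begin{equation}\label{eq:fh}
f_h(z)=z+\delta q(z)+O(\eta\delta),\qquad\text{where }q=g-h.
\end{equation}
In particular, some $f_h$ has error at most $\tau=C_2\eta\delta$, with $C_2$ absolute. Call $h$ \emph{admissible} if
\begin{itemize}
\item $|f_h(c)|\le\tau$, and the second coordinate of $f_h(c')$ is at most $\tau$ in absolute value;
\item for $a,a'\in A\cap D_9$, the length $|f_h(a)-f_h(a')|$ is at most $1+2\tau$ if they are adjacent, and at least $1-2\tau$ if they are not.
\end{itemize}
An admissible $h$ exists, and we take the first one. This needs no further queries.

Let $x,y\in B_8$ with $|x-y|=1$. By (R1) there is $a\in A$ within $O(\eta)$ of $x$. Again by (R1), there is $a'\in A$ within $O(\eta)$ of $y$ with $|a-a'|\in[1-\eta\delta,1]$. Both lie in $D_9$. By \eqref{eq:fh} and the Lipschitz bound on $q$,
\[
|f_h(a')-f_h(a)|=1+\delta\,(q(y)-q(x))\cdot(y-x)+O(\eta\delta).
\]
Admissibility gives $(q(y)-q(x))\cdot(y-x)\le O(\eta)$. Choosing $a'$ with $|a-a'|\in[1+\eta\delta,1+2\eta\delta]$ instead gives the corresponding lower bound. The conditions at $c$ and $c'$ give $|q(0)|+|q_2(c')|=O(\eta)$. For small $\eta$, Lemma~\ref{lem:rigid} applies. By \eqref{eq:fh}, the error of $f_h$ on $D_4\subseteq B_5$ is at most $\delta/4+O(\eta\delta)\le\delta/2$.
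\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
The charts at $c$ are defined from the layers alone, whether or not $c$ becomes a center. Given $V_0$ satisfying $\B_0$, each of the $84J=O(\log n)$ operations fails with conditional probability $O(n^{-3})$. Take a union bound over all $c\in V_0$. With probability $1-O(1/n)$, the event $\B\cap\B_0$ holds and every center obtains a $(4,\delta_J)$-chart. By \eqref{eq:deltaJ} and the argument for (R2), we may also assume that every node has $O(K\log n)$ nodes at a distance within $4\delta_J$ of $1$.

For each center, evaluate the final chart at all nodes of $D_4$. Every estimated length is within $2\delta_J$ of the true length. So the algorithm decides all pairs in $D_4$ correctly, and it queries $O(\log n)$ of them per node. Every edge has both endpoints within three hops of some center, and hence in the set $D_4$ of that center. The output is therefore $E$.

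It remains to count the queries. The procedure for an extended or smoothed chart uses only $f_0$ and stored values. The procedure for a corrected chart calls that of a smoothed chart once. So the cost $O(\log n)$ of an evaluation does not grow from one operation to the next. A node belongs to at most one layer. In each patch it is thus charged $O(\log n)$ queries for $f_0$, for its layer, and for the final step. Since each node lies in $O(1)$ patches, this totals $O(n\log n)$. The nodes $c,c'$ cost a further $O(J\log n)$ per center, and $L^2J=O(L^2\log\lambda)=O(n)$. Lemma~\ref{lem:patch} adds $O(n\log n)$. On the exceptional event, the algorithm stops if a required choice is impossible or this budget is exceeded.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Cut the torus into $M\times M$ equal half-open cells, where $M=\lfloor L\rfloor$, and index them by $\{0,\dots,M-1\}^2$. Their side lies in $[1,2]$. So along an edge each index changes by at most $1$ modulo $M$.

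Color the nodes red or blue by independent fair coins. Let $\mathcal F$ consist of the colors, the positions of the red nodes, and the cell of each blue node. Given $\mathcal F$, the blue nodes are independent and uniform in their cells. Put $\rho=r^{-1/2}$. Since $\lambda\rho^2=r\ge\log^3n$, with high probability every disc of radius $\rho$ contains a red node. With high probability there are also at most $2n$ nodes, of which at least $n/3$ are blue. We condition on any $\mathcal F$ with these properties. Then \eqref{eq:bilip} holds, so two nodes of one cell have graph distance at most $5$.

\begin{lemma}\label{lem:entropy}
For every fixed set of pairs $E'$ we have $\P(E=E'\mid\mathcal F)\le(4\pi/r)^{n/3}$.
\end{lemma}

\begin{proof}
Let $z,z'$ be points of one cell with $|z-z'|>2\rho$. The disc of radius $\rho$ around $z+(1-\rho)(z-z')/|z-z'|$ lies in $B(z,1)$ and misses $B(z',1)$. It contains a red node, so $z$ and $z'$ have different sets of red neighbors. Hence the points of a cell with a prescribed set of red neighbors have area at most $4\pi\rho^2=4\pi/r$. Multiply this bound over the blue nodes.
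\end{proof}

A graph distance can take polynomially many values, so Lemma~\ref{lem:entropy} alone gives only $\Omega(n)$ queries when $r\sim n^k$. The next lemma recovers the logarithmic factor. Put $H=\log n/\log r\ge2$.

\begin{lemma}\label{lem:table}
Given $\mathcal F$, there is a random variable $Z$ with $e^{o(n)}$ possible values such that $\mathcal F$ and $Z$ determine every graph distance up to an additive error $O(H)$.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt r\rceil$, and let $h$ be the largest integer with $b^h\le M$. Then $h\le H$. For $0\le j\le h$, call a cell a \emph{$j$-cell} if one of its indices is divisible by $b^j$. Let $P_j$ be the set of pairs of $j$-cells, equal or not, whose indices differ cyclically by at most $b^{j+1}$ in both coordinates. There are $O(M^2/b^j)$ $j$-cells, and each is in $O(b^{j+2})$ such pairs. So $P=P_0\cup\dots\cup P_h$ has size $O(HM^2b^2)=O(Hn/r)$.

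Fix a red representative in each cell. Let $Z$ list, for each pair in $P$, the graph distance between the representatives. It has at most $(2n)^{|P|}=e^{o(n)}$ values, because $r\ge\log^3n$. For nodes $u,v$, consider chains of at most $2h+1$ pairs from $P$ that lead from the cell of $u$ to the cell of $v$. Let $\tilde d(u,v)$ be the least sum of listed distances along such a chain. It is determined by $\mathcal F$ and $Z$, and the triangle inequality gives $d_G(u,v)\le\tilde d(u,v)+10$.

Conversely, take a shortest path from $u$ to $v$. Let $i\le h$ be maximal such that the path visits an $i$-cell. For $0\le j\le i$, let $x_j$ and $y_j$ be its first and last nodes in a $j$-cell. They occur in the order
\[
u=x_0,x_1,\dots,x_i,y_i,\dots,y_1,y_0=v,
\]
possibly with repetitions. Strictly between $x_j$ and $x_{j+1}$ the path avoids all $(j+1)$-cells. So it crosses no row or column whose index is divisible by $b^{j+1}$, and the cells of $x_j$ and $x_{j+1}$ form a pair in $P_j$. The same holds for $y_{j+1}$ and $y_j$. The cells of $x_i$ and $y_i$ form a pair in $P_i$, by the same argument if $i<h$, and because $b^{h+1}>M$ if $i=h$. Replacing these nodes by representatives gives $\tilde d(u,v)\le d_G(u,v)+10(2h+1)$.
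\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By fixing its coins, we may assume that the algorithm is deterministic. Let it make at most $Q$ queries. For given $\mathcal F$ and $Z$, each query has at most $CH$ possible answers, with $C$ absolute. So, given $\mathcal F$, the algorithm has at most $e^{o(n)}(CH)^Q$ possible outputs. By Lemma~\ref{lem:entropy}, it succeeds with conditional probability at most
\[
e^{o(n)}\,(CH)^Q\,(4\pi/r)^{n/3}.
\]
Since $H\ge2$, we have $\log(CH)=O(\log H)$. The bound therefore tends to zero if $Q\le c_1n\log r/\log H$ and $c_1$ is small enough.
\end{proof}

\section{Conclusion}
On geometric random graphs \simple spends asymptotically one query per edge, down to radii of order $\sqrt{\log n}$. With more adaptivity $O(n\log n)$ queries suffice, and this order is optimal whenever the radius is a fixed power of $n$. The two algorithms have different strengths. \simple uses two rounds, needs no knowledge of $r$, and never errs. \refine uses $r$, can fail with small probability, and has large constants that we did not try to optimize.

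Our bounds leave a gap when $r=n^{o(1)}$, where fewer than order $n\log n$ queries might suffice. We also do not know whether $O(n\log n)$ expected queries are enough for an algorithm that never errs, or how few rounds are needed to use $o(|E|)$ queries.

\end{document}
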